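# Chance-constrained hydro scheduling on scenario trees: the complexity of one and two reservoirs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization of a quantile of the profit of a hydro producer on an explicit scenario tree with $T$ periods and $k$ equally likely scenarios, when the head is fixed and the revenues are piecewise linear. The number of decisions shared by the scenarios grows with the tree, so algorithms for chance constraints in fixed dimension do not apply. For one reservoir and at most $r$ revenue pieces per node, concave or not, we prove that the value functions of all risk levels together have at most $(729r)^{2T}k^2$ pieces. The exponent of $k$ does not depend on the horizon and cannot be lowered. As a consequence, the whole trade-off between profit and risk can be computed exactly in polynomial time when $r$ is fixed and the tree branches at every internal node. For concave revenues the same algorithm takes quasi-polynomial time on every tree. With two reservoirs, the problem is NP-hard on complete binary trees with linear generation. Under the Exponential Time Hypothesis, the degree of any polynomial time bound for two reservoirs must grow exponentially with $T$.

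**Keywords** Chance constraints · Value-at-Risk · Scenario trees · Dynamic programming · Computational complexity · Hydro scheduling

**Mathematics Subject Classification** 90C15 · 90C39 · 90C60

## 1 Introduction

A chance constraint requires a decision to be acceptable with probability at least $1-\alpha$. With finitely many scenarios, solving such a problem amounts to choosing the scenarios that are given up. This choice is NP-hard already for linear constraints [1], and exact methods rely on branching and cutting planes, see, e.g., [2–4]. One tractable case is well known. If the constraints are linear and the scenarios share a fixed number of variables, the candidate solutions are the vertices of an arrangement in fixed dimension, and the problem can be solved in polynomial time [5–7].

Lodi, Malaguti, Nannicini and Thomopulos [8] introduced a multistage problem of this kind for mid-term hydro scheduling. Their producer operates $n$ reservoirs on a scenario tree and maximizes a quantile of the total profit. They solve instances with one to ten reservoirs by Branch-and-Cut, once for each value of $\alpha$, and obtain a curve of profit against risk. Every internal node of the tree carries decisions shared by several scenarios, so the dimension is not fixed even for $n=1$. However, all that passes from one period to the next is $n$ water levels and the profit earned so far. We ask whether this makes the problem tractable when $n$ is small.

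Consider a tree with $N$ nodes and $k$ leaves, all in period $T$. A scenario is a path from the root to a leaf. Node $v$ has an inflow $f_v\in\mathbb R^n$, level bounds $q_v\le Q_v$, and a revenue function $R_v:\mathbb R^n\to\mathbb R\cup\{-\infty\}$. A policy selects a release $x_v$ at every node. Excess water is spilled, so the levels are

$$w_v=\min\{Q_v,\;w_{\mathrm{parent}(v)}+f_v-x_v\},$$

starting from a given $w_0$. The profit $\varphi_i(x)$ of scenario $i$ is the sum of the revenues $R_v(x_v)$ along its path if $w_v\ge q_v$ throughout the path, and $-\infty$ otherwise. The problem is to compute

$$\psi_j=\max\big\{\psi:\ \varphi_i(x)\ge\psi\text{ for at least } j \text{ scenarios } i,\ \ x\text{ a policy}\big\}.\tag{CCH}$$

For $j=k-\lfloor\alpha k\rfloor$, this is the model of [8, Sect. 3] with head-independent generation. There, a node in period $t$ has

$$R_v(x)=\max\{\pi_v(e)\,e:\ d_t\le e\le m_t,\ e\le\gamma(x)\}\qquad\text{for }0\le x\le u_t,\tag{1}$$

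where $\gamma(x)$ is the energy generated and $\pi_v$ is the price function. In [8], spillage and sales may be chosen separately in each scenario. This does not change the optimum, because the choices above are the best ones in every scenario.

All data are rational and the tree is listed explicitly. We write $L$ for the length of the input. Our algorithm uses three assumptions:

- (A1) the scenarios are equally likely;
- (A2) there is one reservoir;
- (A3) each $R_v$ is the pointwise maximum of at most $r$ affine functions, each defined on a compact interval and equal to $-\infty$ elsewhere.

Assumption (A1) is also made in [8]. Assumption (A3) does not require concavity or continuity. For example, linear generation with the two-step price function, which is treated heuristically in [8], gives $r\le4$. The polynomial generation functions and the quadratic revenue of [8] are covered only after piecewise linear approximation.

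Adding the profit target to the state is the standard way to obtain a recursion for a quantile [9,10]. The difficulty is the size of the value functions, because the water level is continuous. For expected cost, exact polynomial algorithms are known for lot sizing on trees [11] and for linear problems with fixed dimensions and horizon [12], and approximation schemes are known for scalar states [13]. Dynamic chance constraints for a reservoir are modeled in [14]. We know of no earlier analysis of the exact complexity of (CCH) for fixed $n$. A direct count allows the number of pieces to be multiplied by about $k$ in every period, and gives a bound of order $k^T$.

We make three contributions. First, under (A1)–(A3) we show that the value functions have at most $(729r)^{2T}k^2$ pieces (Theorem 1). For any fixed horizon and fixed $r$, this is the same order as for two periods. It yields a polynomial algorithm for fixed $r$ when every internal node branches. Second, if the revenues are also concave, the same algorithm runs in time $L^{O(\log k)}$ for every horizon (Theorem 2). Third, a second reservoir changes the answer. The problem becomes NP-hard on complete binary trees, and under the Exponential Time Hypothesis it requires time $L^{2^{\Omega(T)}}$ (Theorem 3). We also show that on long horizons the one-reservoir problem is NP-hard if either (A1) or concavity is dropped.

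Section 2 presents the algorithm and its analysis. Section 3 contains the hardness results, and Sect. 4 concludes.

## 2 An exact algorithm for one reservoir

Throughout this section we assume (A1)–(A3).

### 2.1 Overview of the approach

Let $k_v$ be the number of scenarios through $v$. For $1\le j\le k_v$, let $V_{v,j}(w)$ be the largest amount that a policy can earn from $v$ onward in at least $j$ of these scenarios, when $v$ is entered with level $w$. Thus $\psi_j=V_{\mathrm{root},j}(w_0)$.

Put $G_{v,1}=0$ if $v$ is a leaf. Otherwise, let $G_{v,j}(y)$ be the $j$th largest of the $k_v$ numbers $V_{c,i}(y)$, where $c$ is a child of $v$ and $i\le k_c$. Once the release at $v$ has left the level $y$, the subtrees are independent. Child $c$ can then earn $\rho$ in as many scenarios as there are indices $i$ with $V_{c,i}(y)\ge\rho$. Hence

$$V_{v,j}(w)=\max_x\big\{R_v(x)+G_{v,j}(\min\{Q_v,y\}):\ y=w+f_v-x\ge q_v\big\}.\tag{2}$$

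By induction, these functions are nondecreasing, upper semicontinuous and bounded above. In particular, a revenue piece of negative slope can be replaced by its left endpoint without changing (2). We do so.

The value functions can jump and take the value $-\infty$. To avoid both features, we describe the hypograph $\{(w,\rho):\rho\le V(w)\}$ in the coordinates

$$s=w+\rho,\qquad z=\rho-w .$$

The hypograph is invariant under addition of the quadrant $\{w\ge0,\ \rho\le0\}=\{z\le-|s|\}$. If it is nonempty, it therefore equals $\{z\le g(s)\}$ for a finite 1-Lipschitz function $g$, which we call the *curve* of $V$. A piece of slope $\pi\ge0$ becomes a piece of slope $(\pi-1)/(\pi+1)$, and a jump becomes a piece of slope 1.

Let $A_v$ and $S_v$ be the lists of curves of the functions $V_{v,j}$ and $G_{v,j}$, respectively, omitting functions that are identically $-\infty$. To *sort* a list means to replace it by its pointwise largest, second largest, and subsequent values. In these terms, (2) becomes the following procedure.

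---

**Algorithm 1** For each node $v$, from the leaves to the root:

1. If $v$ is a leaf, let $S_v$ consist of the line $z=-s$. Otherwise, obtain $S_v$ by sorting the concatenation of the lists $A_c$ of the children.
2. Let $g$ be the curve of $G_{v,j}$. Delete it if $G_{v,j}(Q_v)=-\infty$. Otherwise, replace it by $\min\{g(s),\,2G_{v,j}(Q_v)-s\}$.
3. Replace each remaining curve $g$ by $\min\{g(s),\,s-2q_v\}$.
4. Each revenue piece gives a segment of points $(x-f_v,\text{revenue})$. Write the $l$th segment, in the coordinates $(s,z)$, as $\{(a_l+\theta,\ b_l+\sigma_l\theta):0\le\theta\le\lambda_l\}$. For each curve $g$ and each $l$, compute
$$g_l(s)=\max_{0\le\theta\le\lambda_l}\{g(s-a_l-\theta)+b_l+\sigma_l\theta\}.\tag{3}$$
5. Let $A_v$ be the list of the curves $\max_l g_l$.

---

Step 1 is correct because a point lies in the hypograph of $G_{v,j}$ exactly when it lies in at least $j$ of the hypographs of the children. Step 2 uses the identity $G(\min\{Q,y\})=\min\{G(y),G(Q)\}$, valid for nondecreasing $G$. Step 3 imposes $y\ge q_v$. Steps 4 and 5 add the revenue segments to the hypograph in the Minkowski sense.

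From now on, a curve is any continuous piecewise linear function on $\mathbb R$ with finitely many pieces. We write $|g|$ for its number of maximal pieces. A *family* $A$ is a finite list of curves, with $\#A$ members and $|A|=\sum_{g\in A}|g|$ pieces. For $\tau\in\mathbb R^2$, we denote by $g^\tau$ the curve whose graph is that of $g$ translated by $\tau$, and define $A^\tau$ accordingly.

**Lemma 1** *The function $g_l$ in (3) is a curve with $|g_l|\le6|g|$. Its graph is contained in the union of finitely many lines of slope $\sigma_l$ and the translates of the graph of $g$ by the two endpoints of the segment.*

*Proof* After a translation and the subtraction of a linear function, we have $g_l(s)=\max\{g(y):s-\lambda_l\le y\le s\}$, which is continuous. The breakpoints of $g$ and their shifts by $\lambda_l$ divide $\mathbb R$ into at most $2|g|-1$ open intervals. On each of them, the functions $g(s)$ and $g(s-\lambda_l)$ are affine, and the set of breakpoints inside the window does not change. So $g_l$ is the maximum of these two functions and possibly a constant. □

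It follows that all slopes occurring in Algorithm 1 belong to a set $\Sigma$ of at most $rN+2$ numbers, namely $\pm1$ and the $\sigma_l$. For a segment reduced to a point we take $\sigma_l=-1$.

### 2.2 Crossings between families of curves

Sorting creates breakpoints where curves from different children cross. We bound these crossings directly from the way the curves were built, without using their numbers of pieces.

Call $\tau$ *generic* for the families $A,B$ if, for all $g\in A$ and $h\in B$, neither of $g^\tau$ and $h$ passes through a breakpoint of the other, and no piece of $g^\tau$ is collinear with a piece of $h$. Generic translations form an open set, whose complement lies in finitely many lines. For such $\tau$, the curves $g^\tau$ and $h$ meet in finitely many transversal crossings, and their number is locally constant in $\tau$. Define

$$X(A,B)=\max_{\tau\text{ generic}}\ \#\{(g,h,s):\ g\in A,\ h\in B,\ g^\tau(s)=h(s)\}.$$

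This quantity is symmetric and is unchanged by translating either family. By local constancy, the maximizing $\tau$ can be chosen outside any given finite union of lines.

We consider families built by finitely many operations of three kinds. Each construction has a *weight* $\mu$ and a *depth* $\delta$.

- **Start.** The family consists of one affine function. Its weight is 1 and its depth is 0.
- **Selection.** The family $A$ is obtained from $A_1,\dots,A_m$, and each point of the plane lies on at most as many curves of $A$ as curves of $A_1,\dots,A_m$ together. The weights are added and the largest depth is kept.
- **Sweep.** The family $A$ is obtained from $A^-$ by replacing each curve $g^-$ by a curve $g$. There are two translations and a slope $\sigma$, common to the whole family, such that the graph of $g$ lies in the union of these two translates of the graph of $g^-$ and finitely many lines of slope $\sigma$. The weight is unchanged and the depth increases by one.

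Counting the points on a vertical line shows that $\#A\le\mu(A)$. Sorting, deleting curves, and replacing disjoint groups of curves by their maxima are selections. The minima in steps 2 and 3 are sweeps, with slopes $-1$ and $1$. By Lemma 1, step 4 is a sweep for each $l$.

The next lemma is the core of the analysis. It uses the alternation of signs at consecutive zeros, a device familiar from Rolle-type bounds such as those of [15].

**Lemma 2** *Any two families built by these operations satisfy*

$$X(A,B)\le 9^{\delta(A)+\delta(B)}\,\mu(A)\,\mu(B).$$

*Proof* We use induction on the total number of operations in the two constructions. Fix a maximizing $\tau$ that is also generic for all the pairs of families and translates used below.

If $A$ is a selection from $A_1,\dots,A_m$, then $X(A,B)\le\sum_iX(A_i,B)$, and the induction hypothesis gives the result. The same holds with $A$ and $B$ exchanged. We may thus assume that each family is a start or a sweep. Let $\sigma_A$ and $\sigma_B$ be the corresponding slopes.

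Call a crossing of $g^\tau$ and $h$ *old* if it lies on one of the two translates of the predecessor of $g$ (moved by $\tau$), or on one of the two translates of the predecessor of $h$. Call it *new* otherwise. The number of old crossings is at most

$$2X(A^-,B)+2X(A,B^-),$$

where the term belonging to a start is omitted.

Near a new crossing, $g^\tau$ has slope $\sigma_A$ and $h$ has slope $\sigma_B$. So $g^\tau-h$ has the same slope $\sigma_A-\sigma_B$ at all new crossings. But its slopes at consecutive zeros have opposite signs. Two new crossings of the same pair of curves are therefore never consecutive, and each pair has at most one more new crossing than old ones. Summing over the pairs gives

$$X(A,B)\le\mu(A)\mu(B)+4X(A^-,B)+4X(A,B^-).$$

Let $d=\delta(A)+\delta(B)$. If $d=0$, only the first term is present. Otherwise the induction hypothesis applies, and $1+8\cdot9^{d-1}\le9^d$. □

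We now pass from crossings to pieces, allowing for degenerate data. Call a breakpoint *convex* if the slope increases there. Let $\mathrm{arc}(g)$ be one plus the number of convex breakpoints of $g$, that is, its number of maximal concave arcs. Put $\mathrm{arc}(A)=\sum_{g\in A}\mathrm{arc}(g)$.

**Lemma 3** *Let $A_1,\dots,A_m$ be sorted families, let $S$ be obtained by sorting their concatenation, and put $Y=\sum_{c<c'}X(A_c,A_{c'})$. Then*

$$|S|\le\sum_c|A_c|+2Y,\qquad \mathrm{arc}(S)\le\sum_c\mathrm{arc}(A_c)+2Y.$$

*Proof* List the curves as $g_1,g_2,\dots$, family by family and in nonincreasing order within each family. Replace $g_i$ by $g_i-i\varepsilon$, for small $\varepsilon>0$. Curves of the same family no longer meet. All sufficiently small upward translations are generic, and they give the same number of crossings for each pair of curves. Hence the perturbed curves have at most $Y$ crossings in total.

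Consider a breakpoint of a curve obtained by sorting the perturbed list. If it lies on only one perturbed curve, it is a breakpoint of that curve, of the same type. Otherwise it lies at a point where $p\ge2$ curves meet. Such a point accounts for at most $p\le2\binom p2$ breakpoints. This proves both bounds for the perturbed list.

As $\varepsilon\to0$, the sorted curves converge uniformly to those of $S$. A limit of functions that are affine on an interval is affine there, and the same holds for concavity. So every breakpoint of a limit curve has a nearby breakpoint for small $\varepsilon$, and every convex breakpoint has a nearby convex one. The bounds therefore hold for $S$. □

### 2.3 Running time of the algorithm

**Theorem 1** *Under (A1)–(A3), the functions $V_{\mathrm{root},1},\dots,V_{\mathrm{root},k}$ have at most*

$$(729r)^{2T}k^2$$

*affine pieces in total. All the values $\psi_1,\dots,\psi_k$, and an optimal policy for each finite one, can be computed exactly in time $(2r)^{O(T)}L^{O(1)}$. The constants in the exponents are absolute.*

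*Proof* Say that $v$ has height $t$ if its subtree spans $t$ periods. Steps 2–5 increase the depth by three. They multiply the weight by at most $r$, since step 4 uses the same family once for each revenue piece. A node of height $t$ thus has

$$\delta(A_v)\le3t,\qquad \mu(A_v)\le r^tk_v.\tag{4}$$

Put $\kappa=9^6r^2=(729r)^2$. We prove by induction on $t$ that

$$|S_v|\le2\kappa^{t-1}k_v^2,\qquad |A_v|\le\kappa^tk_v^2.\tag{5}$$

At a leaf, $|S_v|=1$. At any other node, Lemma 2 and (4) give $X(A_c,A_{c'})\le\kappa^{t-1}k_ck_{c'}$ for any two children. By Lemma 3 and the induction hypothesis,

$$|S_v|\le\kappa^{t-1}\Big(\sum_ck_c^2+2\sum_{c<c'}k_ck_{c'}\Big)=\kappa^{t-1}k_v^2 .$$

The curves are 1-Lipschitz, so each of steps 2 and 3 adds at most one piece to a curve. These steps at most triple the number of pieces. By Lemma 1, step 4 multiplies it by at most $6r$. Step 5 multiplies it by at most $r$, because a maximum of $r$ affine functions has at most $r$ pieces. Therefore $|A_v|\le18r^2|S_v|$, which completes the proof of (5) and of the first assertion.

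Each step takes a number of arithmetic operations polynomial in the number of pieces involved. For steps 1 and 5, list all breakpoints and all intersections of noncollinear pieces; between consecutive abscissas, the order of the curves is constant. For step 4, follow the proof of Lemma 1.

We next bound the length of the numbers. Every piece lies on a line $z=\sigma s+\beta$ with $\sigma\in\Sigma$. Steps 1 and 5 create no new lines, apart from $z=-s$ at the leaves. A line created in steps 2–4 is given by the data, is a translate of an earlier line, or passes through a translate of the intersection of two known lines. Its intercept has the form $c_0+c_1\beta_1+c_2\beta_2$. Here $\beta_1,\beta_2$ are earlier intercepts, and the coefficients are fixed rational expressions in a bounded number of slopes and data. There are polynomially many possible coefficients, so they have a common denominator $\Lambda$ of polynomial length. Since at most $3T$ such operations are nested, every intercept is an integer multiple of $\Lambda^{-3T}$ with absolute value at most $2^{L^{O(1)}}$.

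Finally, a policy is recovered from the root downwards. A maximizer in (2) is an endpoint of a revenue interval, or makes $y$ equal to $q_v$, $Q_v$ or a breakpoint of $G_{v,j}$. Having chosen it, we require from each child $c$ as many scenarios as there are indices $i$ with $V_{c,i}(w_v)\ge G_{v,j}(w_v)$. □

**Corollary 1** *Assume (A1)–(A3) with $r$ fixed. If every internal node has at least two children, then (CCH) can be solved for all $j$ in polynomial time.*

*Proof* Such a tree has $T\le1+\log_2k$. □

We have not optimized the constant 729. The following example shows that the exponent of $k$ in the count of pieces cannot be improved.

*Example 1* Let $T=2$, with no inflows and level bounds $[0,2k]$. The root allows only the release 0, with revenue 0. Leaf $i$ has revenue $2ix-i^2$ on $[0,2k]$. For $w\in[0,2k]$, the functions $V_{\mathrm{root},j}$ are obtained by sorting the lines $2iw-i^2$. Lines $i$ and $i'$ meet at $((i+i')/2,\ ii')$, and these points are distinct. The value functions thus have at least $k(k-1)$ breakpoints in total. □

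### 2.4 Concave revenues on long horizons

Theorem 1 is of no use when the tree has long paths with little branching. For concave revenues, a different invariant covers this case.

Choose one *main* child of every internal node, and call the edges to the other children *side* edges. Let $\eta$ be the largest number of side edges on a scenario, minimized over all choices of main children. Taking a child with the most scenarios, as in the heavy path decomposition of [16], shows that $\eta\le\log_2k$. A *comb* consists of a main scenario from which other scenarios depart without branching again. It has $\eta\le1$, whatever its length.

Suppose that $R_v$ is concave. Its decreasing part can be deleted without changing (2). Steps 4 and 5 together then replace $g$ by

$$\tilde g(s)=\max_{\theta\in J}\{g(s-\theta)+K(\theta)\},\tag{6}$$

where $K$ is a concave function on a compact interval $J$.

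**Lemma 4** *Suppose that all revenues are concave. For every node $v$ and every affine function $\ell$, the sets $\{s:g(s)>\ell(s)\}$, $g\in A_v$, have at most $k_v$ connected components in total.*

*Proof* The line created at a leaf gives at most one component. It suffices to show that no step increases the largest total over all $\ell$.

For sorting, let $\nu(s)$ be the number of curves strictly above $\ell$ at $s$. The number of components with left endpoint $s$ is $\nu(s+)-\nu(s)$, and the number unbounded to the left is $\nu(-\infty)$. Sorting preserves $\nu$, and so preserves the total.

Steps 2 and 3 delete a set or intersect it with intervals, which cannot increase its number of components.

For (6), let $\beta$ be the slope of $\ell$, let $\theta^*$ maximize $K(\theta)-\beta\theta$ on $J$, and put $\ell^*(y)=\ell(y+\theta^*)-K(\theta^*)$. The set $\{\tilde g>\ell\}$ is the union over $y$ of the sets

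$$I_y=\{s\in y+J:\ g(y)+K(s-y)>\ell(s)\}.$$

By concavity, $I_y$ is an interval. It is nonempty if and only if it contains $y+\theta^*$, that is, if and only if $g(y)>\ell^*(y)$. Hence every component of $\{\tilde g>\ell\}$ contains the shift by $\theta^*$ of a component of $\{g>\ell^*\}$. Since $\ell^*$ does not depend on $g$, the result follows. □

**Theorem 2** *Assume (A1)–(A3), and suppose that all revenues are concave. Then the value functions at the root have at most $(15rkN)^{\eta+1}$ pieces in total, and Algorithm 1 solves (CCH) for all $j$ in time $L^{O(\eta+1)}$. The time is polynomial for bounded $\eta$, and is $L^{O(\log k)}$ for every tree with $k\ge2$.*

*Proof* We count concave arcs. The pieces of one arc have distinct slopes, so $|g|\le|\Sigma|\,\mathrm{arc}(g)$. Steps 2 and 3 create no convex breakpoints.

**Claim** Operation (6) satisfies $\mathrm{arc}(\tilde g)\le\mathrm{arc}(g)$.

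*Proof of the claim* Let $y(s)$ be the smallest maximizer of $g(y)+K(s-y)$. The usual argument for monotone maximizers [17] shows that it is nondecreasing. Indeed, suppose that $s<s'$ and $y=y(s)>y'=y(s')$. Both $s-y'$ and $s'-y$ lie between $s-y$ and $s'-y'$. They thus belong to $J$, and concavity gives

$$K(s-y')+K(s'-y)\ge K(s-y)+K(s'-y').$$

Together with the optimality of $y'$ for $s'$, this shows that $y'$ is also a maximizer for $s$, a contradiction.

Now partition $\mathbb R$ into $\mathrm{arc}(g)$ intervals on which $g$ is concave. The values of $s$ for which $y(s)$ lies in a given one form an interval. There, $\tilde g$ is the supremal convolution of two concave functions, and hence is concave. This proves the claim.

It follows that $\mathrm{arc}(A_v)\le\mathrm{arc}(S_v)$. By Lemma 4, a line crosses the curves of $A_c$ transversally at most $2k_c$ times. Applying this to the line through each piece of $A_{c'}$ gives

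$$X(A_c,A_{c'})\le2k_c|A_{c'}|.$$

Let $c_0$ be the main child of $v$. In every pair of children, at least one is different from $c_0$ and can play the role of $c'$. Lemma 3 then yields

$$\mathrm{arc}(A_v)\le\mathrm{arc}(S_v)\le\mathrm{arc}(A_{c_0})+(1+4k|\Sigma|)\sum_{c\ne c_0}\mathrm{arc}(A_c).$$

Each leaf contributes one arc, and the factor $1+4k|\Sigma|$ is applied to it at most $\eta$ times. Since $|\Sigma|\le3rN$, both $|S_v|$ and $|A_v|$ are at most

$$k|\Sigma|(1+4k|\Sigma|)^\eta\le(15rkN)^{\eta+1}.$$

The time bound follows as in the proof of Theorem 1. □

Both theorems extend to probabilities $n_i/D$ with positive integers $n_i$, if $k$ is replaced by $D$ and $L$ by $L+D$. It suffices to start leaf $i$ with $n_i$ copies of its line. For arbitrary positive probabilities $p_i$, take $n_i=\lceil p_ik/\varepsilon\rceil$ and $j=\lceil(1-\alpha)k/\varepsilon\rceil$. A set of scenarios of probability at least $1-\alpha$ has $\sum n_i\ge j$, and a set with $\sum n_i\ge j$ has probability at least $1-\alpha-\varepsilon$. With $D\le k+k/\varepsilon$, we thus obtain at least the optimal profit for risk $\alpha$, at a risk of at most $\alpha+\varepsilon$.

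## 3 Hardness results

We now examine what happens when the assumptions of Sect. 2 are relaxed. The reductions in Sects. 3.1 and 3.2 use revenues of the form (1), with $d_t=0$, linear generation, and prices independent of the quantity sold. Only inflows and prices depend on the scenario, as in [8].

We use a standard consequence of the Exponential Time Hypothesis (ETH): there is $c_0>0$ such that Subset Sum with $p$ items of $O(p)$ bits cannot be solved in time $O(2^{c_0p})$. This follows from the sparsification lemma [18] and the textbook reduction from 3-SAT.

### 3.1 Two reservoirs

With two reservoirs, the states in which nothing has been wasted form a plane. A node can keep one coordinate of this plane fixed and divide it freely between its two subtrees. Repeating this down the tree encodes a sum with exponentially many terms.

**Theorem 3** *Consider (CCH) with two reservoirs, equally likely scenarios, generation $\gamma(x)=x_1+x_2$, and prices independent of the quantity sold.*

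*(i) Deciding whether $\psi_j\ge\psi$ is NP-hard, even on complete binary trees with $j=k/2$.*

*(ii) Under ETH, there is $c>0$ such that, for every sufficiently large fixed $T$, the instances with $T$ periods cannot be solved in time $O(L^{c\,2^{T/3}})$.*

*Proof* Let $Z_1,\dots,Z_m$ be nonempty finite sets of integers, with $m=2^d$. We construct an instance that decides whether there are $s_a\in Z_a$ with $\sum_as_a=0$. Put

$$B=1+\sum_a\max_{s\in Z_a}|s|,\qquad M=2B.$$

Both reservoirs start at level $B$ and have level bounds $[0,2B]$, unless stated otherwise. At most $2M$ units of energy can be sold in a period.

A *block* is a path of three nodes. Its release limits are $(0,2M)$, $(2M,0)$ and $(2M,2M)$, in this order. A block has a type $i\in\{1,2,3\}$. In its $i$th period, each reservoir with a positive release limit receives inflow $M$, and the price is 1 if $i\le2$ and 2 if $i=3$. All its other inflows and prices are zero. Its *nominal revenue* is $M$ if $i\le2$ and $4M$ if $i=3$.

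Arrange blocks in a complete binary tree with $m$ bottom blocks. The top block has type 1, and the two children of a block have the two types other than its own. Describe the state by

$$\xi_1=w_1-B,\qquad \xi_2=w_2-B,\qquad \xi_3=\text{revenue so far}-\text{nominal revenue so far},$$

where $w_1,w_2$ are the two current levels. Initially $\xi=0$.

**Claim** The sum $\xi_1+\xi_2+\xi_3$ cannot increase across a block. If a block of type $i$ preserves this sum, it preserves $\xi_i$. Conversely, such a block can move between any two points of $[-B,B]^3$ with sum zero and the same $i$th coordinate.

*Proof of the claim* Any spillage, or any release at price zero, strictly decreases the sum. Suppose that there is none. In a block of type 1, a release $x$ changes $\xi$ by $(0,\,M-x,\,x-M)$. Type 2 is symmetric. In a block of type 3, a total release $e$ changes the sum by

$$(2M-e)+(2\min\{e,2M\}-4M)=-|e-2M|,$$

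and $e=2M$ leaves $\xi_3$ unchanged. For the converse, release $M-\Delta$ from each reservoir that receives an inflow, where $\Delta\in[-M,M]$ is the desired change of its level. This proves the claim.

Let the $a$th bottom block have type $i$, and let $P_a$ be the nominal revenue accumulated up to its end. For each $s\in Z_a$, let $\xi^s$ be the vector with $s$ in position $i$, $-s$ in position $i+1$ modulo 3, and zero in the remaining position. Put $\psi=4M(d+1)+B$. Attach to the block one path of two nodes for each $s\in Z_a$:

- The first node allows no release. Its inflows are $B-\xi^s_1$ and $B-\xi^s_2$, and both lower level bounds are $2B$.
- The second node has no inflow, release limits $(1,0)$, and price $\psi-P_a-\xi^s_3\ge0$.

This scenario can reach the profit $\psi$ if and only if the block ends with $\xi\ge\xi^s$. By the claim, the coordinates of $\xi$ have sum at most zero, so this forces $\xi=\xi^s$. Thus at most one scenario below each bottom block reaches $\psi$. The instance has $T=3d+5$ periods and $\sum_a|Z_a|$ scenarios.

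Suppose that $\psi_m\ge\psi$. Then each bottom block ends in some state $\xi^{s_a}$, and the sum of the coordinates is zero at the end of every block. Each block $b$ preserves the coordinate given by its type; call this value $y_b$. If $b'$ and $b''$ are its children, the three coordinates at the end of $b$ are $y_b,y_{b'},y_{b''}$. Therefore

$$y_b=-(y_{b'}+y_{b''}).\tag{7}$$

At the top block $y_b=0$, and at the $a$th bottom block $y_b=s_a$. All bottom blocks have the same depth, so $\sum_as_a=0$.

Conversely, suppose that $\sum_as_a=0$. Set $y_b=s_a$ at the bottom blocks and define the other values by (7). Then $|y_b|\le B$, and the top value is zero. By the claim, each inner block can end with coordinates $y_b,y_{b'},y_{b''}$, and each bottom block can end in $\xi^{s_a}$. Hence $\psi_m\ge\psi$. We now derive the two statements.

(i) Take an instance of Subset Sum with positive items. Add items larger than the target until their number $m$ is a power of two. Let $Z_a$ consist of 0 and the $a$th item, and subtract the target from both elements of $Z_1$.

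To obtain a complete binary tree, proceed from the top and replace the subtree of every only child by two identical copies. The tree now has $2^{T-1}=16m^3$ scenarios. Below the last node of each copy of a bottom block, at most half of the scenarios can reach $\psi$. If half of all scenarios do so, keeping one copy at every duplication gives a policy with $m$ successful scenarios in the original tree. Conversely, such a policy can be copied. This proves (i).

(ii) We group the items as in [19]. Given $T$, take the largest $d$ with $3d+5\le T$, so that $m=2^d\ge2^{(T-7)/3}$. Divide the $p$ items of a Subset Sum instance into $m$ groups of nearly equal size. Let $Z_a$ be the set of subset sums of group $a$, subtract the target from $Z_1$, and append idle periods if necessary.

For fixed $T$, the instance has length $L\le2^{p/m}p^{O(1)}$ and is constructed within the same time bound. An algorithm as in (ii) would solve it in time $2^{2^{7/3}cp}p^{O(1)}$. For $c=c_0/6$ and large $T$, this contradicts ETH. □

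With one reservoir, revenues of this form have $r\le2$. On complete binary trees, Corollary 1 and Theorem 3 therefore place the boundary of tractability exactly between one and two reservoirs.

### 3.2 Unequal probabilities

On combs, Theorem 2 gives a time bound that is polynomial in the common denominator of the probabilities. Unless P = NP, it cannot be made polynomial in their binary length.

**Proposition 1** *For one reservoir, linear revenues and a comb with probabilities given in binary, it is NP-hard to decide whether some policy earns at least $\psi$ with probability at least $1-\alpha$.*

*Proof* Take a Knapsack instance with positive integer sizes $c_1,\dots,c_m$, values $p_1,\dots,p_m$, capacity $b$ and goal $P\le\sum_ip_i$. Put $C=\sum_ic_i$, $M=4C^2$ and $\psi=mM$. There are $2m+1$ periods. The reservoir starts empty and has level bounds $[0,mM+1]$. One unit of water gives one unit of energy. Releases and sales are limited to $M$, except in the last period, where the limit is 1.

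In the main scenario, period $2i-1$ has inflow $M$ and price $1-2c_i/M$, and period $2i$ has no inflow and price 1. Scenario $i$ departs after period $2i-1$, and has zero inflows and prices until the last period. Define

$$\theta_0=mM-b,\qquad \theta_i=(i-\tfrac12)M-C,$$

where index 0 denotes the main scenario. In the last period, scenario $i\ge0$ has inflow 1 and price $\psi-\theta_i$. A feasible scenario can thus reach $\psi$ exactly when it earns at least $\theta_i$ in the first $2m$ periods.

Put $p_0=1+\sum_{i\ge1}p_i$. Take probabilities proportional to $p_0,\dots,p_m$, and require total weight $p_0+P$. The successful scenarios must then be the main one and a set $I$ with $\sum_{i\in I}p_i\ge P$.

Suppose that $\sum_{i\in I}c_i\le b$. Release $M/2$ in period $2i-1$ if $i\in I$, and nothing otherwise. Release the rest in period $2i$. Each $i\in I$ causes a loss of $c_i$, so the thresholds $\theta_0$ and $\theta_i$, $i\in I$, are met.

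Conversely, suppose that these thresholds are met. At most $(i-1)M$ is earned before period $2i-1$. For $i\in I$, the release in that period is therefore at least $M/2-C$. The main scenario then earns at most $mM-(1-2C/M)\sum_{i\in I}c_i$ in the first $2m$ periods. Hence

$$\sum_{i\in I}c_i\le b+2C^2/M=b+\tfrac12,$$

and integrality gives $\sum_{i\in I}c_i\le b$. □

### 3.3 Nonconcave revenues on long horizons

The exponential dependence on $T$ in Theorem 1 is needed even without uncertainty, by an argument that is classical in lot sizing [20]. Take one scenario, no inflows, initial level $b$ and level bounds $[0,b]$. Let the revenue in period $t$ equal $x$ on a set $Z_t$ of at most $r$ nonnegative integers, and $-\infty$ elsewhere. Then $\psi_1=b$ if and only if $b$ is a sum of one element from each $Z_t$.

For $r=2$, this includes Subset Sum, so concavity cannot be dropped from Theorem 2 unless P = NP. Grouping the items as in Theorem 3(ii) shows that, under ETH, the factor $(2r)^{O(T)}$ in Theorem 1 cannot be replaced by $r^{o(T)}$.

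## 4 Conclusions

We have analyzed the chance-constrained hydro scheduling model of [8] with fixed head, piecewise linear revenues and equally likely scenarios. For one reservoir, the value functions have quadratic size in the number of scenarios whenever the horizon and the number of revenue pieces are fixed. On trees that branch at every internal node, and with a fixed number of revenue pieces, one reservoir gives a polynomial problem and two give an NP-hard one. The results are worst-case bounds with large constants, and we have not tested the algorithm computationally.

Two questions remain open. For concave revenues on arbitrary trees, we do not know whether the quasi-polynomial bound of Theorem 2 can be made polynomial. We also do not know whether Theorem 1 extends to quadratic revenues. The proof of Lemma 2 uses the fact that new pieces of two families always cross in the same direction, and this fails for parabolic arcs.
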